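\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ts}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Wasserstein-Cramer-Rao inequality]{A short proof of the Wasserstein-Cramer-Rao inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and complete proof of the Wasserstein-Cramer-Rao inequality of Li and Zhao. Earlier proofs rest on a formula for the derivative of the mean of the statistic, which is either derived formally or supplied by a separate differentiation theorem. We show that this formula can be avoided. The bound follows from the inequality $2a\cdot b\le |a|^2+|b|^2$ and one explicit test function. We next derive the variance updating equation of the Wasserstein natural gradient from one use of the chain rule, under a uniform integrability condition. Two examples show that neither result holds without some regularity.
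\end{abstract}

\maketitle

\section{Introduction}
The Cramer-Rao inequality is a basic tool of estimation theory. It bounds the covariance of a statistic from below in terms of the Fisher information matrix, and thereby says which estimators are efficient.

Optimal transport provides a parallel theory. Li and Zhao \cite{LZ} introduce Wasserstein score functions $\Phi^W$, whose gradients have the Wasserstein information matrix (WIM) $G_W$ as their Gram matrix. They also introduce the Wasserstein covariance of a statistic $T$. Their main theorem is the Wasserstein-Cramer-Rao inequality
\begin{equation}\label{wcr}
\Cov^W_\theta[T]\succeq \nabla_\theta\EE_\theta[T]^{\ts}\,G_W(\theta)^{-1}\,\nabla_\theta\EE_\theta[T].
\end{equation}
The proof has two stages. The first is the identity
\begin{equation}\label{identity}
\nabla_\theta\EE_\theta[T]=\Cov^W_\theta[\Phi^W,T],
\end{equation}
and the second is an orthogonal projection. All the difficulty lies in the first stage. It asks us to differentiate under the integral sign and to discard boundary terms, for a statistic which is usually unbounded and a density whose support may move. This suggests a question: {\em Can the bound be proved directly from the definition of score functions, without establishing \eqref{identity} for the statistic?}

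In this paper, we show that it can. For a test function $\varphi$, the definition of the score and $2a\cdot b\le|a|^2+|b|^2$ give an upper bound on the increments of $\EE_\theta\varphi$. This bound contains no derivative in $\theta$, so it passes to limits by dominated convergence. Inserting one explicit truncation of the statistic then yields \eqref{wcr}. We use no projection, no transport map and no theory of curves in spaces of measures.

We also revisit the other theorem in the body of \cite{LZ}, the variance updating equation of the online natural gradient. There, one exact identity replaces a long term-by-term expansion. It also reveals an integrability condition which is missing from the statement in the arXiv version of \cite{LZ}. We prove the equation under this condition and give a counterexample without it.

Several proofs of \eqref{wcr} have appeared since \cite{LZ}. \cite{AM} replaces the projection by the Cauchy-Schwarz inequality, and \cite{NM} uses this argument to study equality. As noted in \cite{NM}, the bound is also known as a thermodynamic uncertainty relation \cite{DSI}. The proofs in \cite{LZ,AM,NM} treat $T$ as a test function. If this is granted, the Cauchy-Schwarz proof is already short, and ours shortens it only slightly. However, \cite{GJS} points out that statistics of interest are rarely test functions. That work proves the bound for models with differentiable optimal transport maps, with the help of an additional analytic result on differentiating expectations. The closest work is \cite{JYGS}. Its Theorem~2.8 simplifies that differentiation result and extends it to absolutely continuous curves in the Hellinger-Kantorovich metric. Compared to these complete proofs, we remove the differentiation theorem altogether, and this is our simplification. Their hypotheses are formulated differently, and we do not claim to recover all of their results. Table~\ref{table} summarizes the comparison.

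Our ingredients are classical. Proposition~\ref{test} is the easy half of the dual formula for the WIM used in \cite{AGLM}. Avoiding regularity assumptions by finite differences goes back to \cite{H,CR}. Working with an integrated bound on the slope is the idea behind upper gradients \cite{AGS}, and truncation with a cutoff is routine for Sobolev spaces. Differentiating stochastic gradient iterates by the chain rule is standard as well; see \cite{APM,IPV}.

Section~\ref{sec-score} recalls the definitions. Section~\ref{sec-WCR} contains the whole proof of \eqref{wcr}, followed by examples. Section~\ref{sec-NG}, which is independent of it, treats the natural gradient.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Proof & Framework & Formula for $\nabla_\theta\EE_\theta[T]$\\
\hline
\cite{LZ,AM,NM} & score equation & $T$ is assumed to be a test function\\
\hline
\cite{GJS} & optimal transport maps & separate differentiation result\\
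\hline
\cite{JYGS} & Hellinger-Kantorovich curves & separate differentiation result\\
\hline
Theorem~\ref{WCR}(b) & score equation & not needed\\
\hline
\end{tabular}
\medskip
\caption{Proofs of the Wasserstein-Cramer-Rao inequality.}\label{table}
\end{table}

\section{Score functions and Wasserstein covariance}\label{sec-score}
In this section, we recall the objects introduced in \cite{LZ}.

Let $\Theta\subset\RR^d$ be open, and let $p(x;\theta)$, $\theta\in\Theta$, be probability densities on $\RR^n$. A density on a smaller sample space is extended by zero. We write $\EE_\theta$ for the expectation under $p(\cdot;\theta)$ and $\nabla$ for the gradient in $x$. Functions of $(x,\theta)$ are assumed jointly measurable.

Wasserstein score functions solve $\partial_{\theta_i}p=-\nabla\cdot(p\nabla\Phi^W_i)$. For a function $\varphi$ which permits differentiation under the integral sign and integration by parts without boundary terms, this equation reads
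\begin{equation}\label{parts}
\partial_{\theta_i}\int\varphi\,p\,dx=-\int\varphi\,\nabla\cdot(p\nabla\Phi_i^W)\,dx=\int\nabla\varphi\cdot\nabla\Phi^W_i\,p\,dx.
\end{equation}
As usual, we take this weak form as the definition. It covers classical solutions on $\RR^n$, as well as families such as the uniform one.

\begin{definition}[Score functions and WIM]
Functions $\Phi_1^W,\dots,\Phi_d^W$ of $(x,\theta)$ with $\EE_\theta|\nabla\Phi_i^W|^2<\infty$ are {\em Wasserstein score functions} if, for each $\varphi\in C_c^\infty(\RR^n)$, the map $\theta\mapsto\EE_\theta\varphi$ is differentiable and
\begin{equation}\label{weak}
\partial_{\theta_i}\EE_\theta\varphi=\EE_\theta\big[\nabla\Phi_i^W\cdot\nabla\varphi\big],\qquad i=1,\dots,d.
\end{equation}
The {\em WIM} has entries $G_W(\theta)_{ij}=\EE_\theta[\nabla\Phi_i^W\cdot\nabla\Phi_j^W]$.
\end{definition}

The normalization $\EE_\theta\Phi_i^W=0$ plays no role below.

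\begin{definition}[Wasserstein covariance]
For vector valued statistics $S$ and $T$, set
\[
\Cov^W_\theta[S,T]_{ij}=\EE_\theta[\nabla S_i\cdot\nabla T_j],\qquad \Cov^W_\theta[T]=\Cov^W_\theta[T,T].
\]
\end{definition}

For $T=(T_1,\dots,T_m)$, we denote by $\nabla_\theta\EE_\theta[T]$ the $d\times m$ matrix with entries $\partial_{\theta_i}\EE_\theta T_j$.

\section{Wasserstein-Cramer-Rao bound}\label{sec-WCR}
In this section, we prove the main theorem and then illustrate its hypotheses.

\subsection{Statement and proof}
We say that the terms of \eqref{wcr} are {\em defined at $\theta$} if the mean of $T$ exists near $\theta$ and is differentiable at $\theta$, $\Cov_\theta^W[T]$ is finite, and $G_W(\theta)$ is invertible.

\begin{theorem}[Wasserstein-Cramer-Rao inequality]\label{WCR}
Let $T=(T_1,\dots,T_m)$ be a statistic for which the terms of \eqref{wcr} are defined at $\theta$. Then \eqref{wcr} holds in each of the following cases.
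\begin{itemize}
\item[(a)] The components of $T$ may be used as test functions in \eqref{weak} at $\theta$.
\item[(b)] $T$ is locally Lipschitz on $\RR^n$, and $G_W$, $\Cov^W[T]$ are continuous at $\theta$.
\end{itemize}
\end{theorem}

Case (a) is the theorem of \cite{LZ}, where the two operations in \eqref{parts} are taken for granted for $T$. Case (b) assumes neither operation. Some hypothesis is necessary, by Example~\ref{escape}.

\begin{proposition}[Test function bound]\label{test}
If $\varphi$ satisfies \eqref{weak} at $\theta$, then for every $u\in\RR^d$,
\begin{equation}\label{key}
2\,u\cdot\nabla_\theta\EE_\theta\varphi\le u^{\ts}G_W(\theta)u+\EE_\theta|\nabla\varphi|^2.
\end{equation}
\end{proposition}
\begin{proof}
Take expectations in $2a\cdot b\le|a|^2+|b|^2$ with $a=\sum_iu_i\nabla\Phi_i^W$ and $b=\nabla\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{WCR}]
Fix $v\in\RR^m$ and put $f=v\cdot T$, $J=\nabla_\theta\EE_\theta[T]$. It suffices to prove \eqref{key} for $\varphi=f$, because for $u=G_W(\theta)^{-1}Jv$ it reads
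\[
v^{\ts}J^{\ts}G_W(\theta)^{-1}Jv\le v^{\ts}\Cov^W_\theta[T]v.
\]
This settles case (a).

In case (b), take $\epsilon>0$ so small that, on the segment from $\theta$ to $\theta+\epsilon u$, the mean of $T$ exists and $G_W$, $\Cov^W[T]$ are bounded. For $\varphi\in C_c^\infty(\RR^n)$, the derivative of $\EE_{\theta+su}\varphi$ in $s$ is then bounded, and integrating \eqref{key} gives
\begin{equation}\label{increment}
2\big(\EE_{\theta+\epsilon u}\varphi-\EE_\theta\varphi\big)\le\int_0^\epsilon\Big(u^{\ts}G_W(\theta+su)u+\EE_{\theta+su}|\nabla\varphi|^2\Big)ds.
\end{equation}
The same holds for any compactly supported Lipschitz $\varphi$, since its mollifications and their gradients converge boundedly almost everywhere. Choose
\[
\varphi(x)=R\,\sin\Big(\frac{f(x)}{R}\Big)\Big(1-\frac{|x|}{R^2}\Big)_+,
\qquad\text{so that}\qquad
|\varphi|\le|f|,\quad|\nabla\varphi|\le|\nabla f|+\frac1R.
\]
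As $R\to\infty$ we have $\varphi\to f$ pointwise, so dominated convergence gives \eqref{increment} for $f$. Dividing by $\epsilon$ and letting $\epsilon\to0$, we obtain \eqref{key} for $f$, since the integrand is continuous at $s=0$.
\end{proof}

\begin{remark}
In case (a), the gap in \eqref{key} for $f$ is exactly $\EE_\theta|\nabla f-\sum_iu_i\nabla\Phi_i^W|^2$. This recovers the efficiency criterion of \cite{LZ}: equality holds in \eqref{wcr} if and only if each $\nabla T_j$ is a linear combination of the $\nabla\Phi_i^W$ in $L^2(p_\theta)$.
\end{remark}

\begin{remark}
Continuity is only needed to reach a prescribed parameter. Suppose that $T$ is locally Lipschitz, that the terms of \eqref{wcr} are defined throughout $\Theta$, and that $G_W$, $\Cov^W[T]$ are locally integrable. Then \eqref{wcr} holds for almost every $\theta$. Indeed, an everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Ru}. So for fixed $u,v$, the proof gives \eqref{increment} for $f$ on almost every line parallel to $u$. Lebesgue's differentiation theorem then gives \eqref{key} for $f$ at almost every $\theta$. Finally, rational $u,v$ suffice, since both sides are continuous in $(u,v)$.
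\end{remark}

\subsection{Analytic examples}
\begin{example}[Location-scale families]
Let $x=\mu+\sigma z$, $\sigma>0$, where $z$ has any density with mean $0$ and variance $1$. Differentiating $\EE\varphi(\mu+\sigma z)$ gives \eqref{weak} with $\nabla\Phi^W_\mu=1$ and $\nabla\Phi^W_\sigma=(x-\mu)/\sigma$. Hence $G_W=I$, as in \cite{LZ}. Case (b) gives
\[
\EE_{\mu,\sigma}\big[T'(x)^2\big]\ge\big(\partial_\mu\EE_{\mu,\sigma}T\big)^2+\big(\partial_\sigma\EE_{\mu,\sigma}T\big)^2
\]
for every locally Lipschitz $T$ with differentiable mean for which the left side is finite and continuous. This includes the uniform and exponential families, whose supports move.
\end{example}

\begin{example}[Escaping mass]\label{escape}
Let $\gamma$ be the standard Gaussian density. For $|\theta|<1$, set
\[
p(x;\theta)=(1-\theta^2)\,\gamma(x-\theta)+\theta^2\,\gamma(x-1/\theta),
\]
where the last term is $0$ at $\theta=0$. This density is positive and jointly smooth. With $F$ its distribution function, the score is given by $\nabla\Phi^W=-\partial_\theta F/p$, which is bounded in $x$ for each $\theta$. At $\theta=0$ we have $\nabla\Phi^W=1$, so $G_W(0)=1$. The statistic $T(x)=x$ has $\Cov^W_\theta[T]=1$ and $\EE_\theta T=2\theta-\theta^3$. Thus the terms of \eqref{wcr} are defined at $\theta=0$, but the inequality would read $1\ge4$.
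\end{example}

\section{Wasserstein natural gradient by the chain rule}\label{sec-NG}
In this section, we derive the variance updating equation.

Let $x_1,x_2,\dots$ be independent samples from $p(\cdot;\theta_*)$, and write $\EE$ for their expectation. Starting from a fixed $\theta_1$, consider the online natural gradient
\[
\theta_{t+1}=\theta_t-\frac1t\,h(x_t,\theta_t),\qquad h(x,\theta)=G_W(\theta)^{-1}l(x,\theta).
\]
We assume that $G_W^{-1}$ and $l\colon\RR^n\times\Theta\to\RR^d$ are $C^1$, that $\EE\,l(x,\theta_*)=0$, and that the iterates stay in $\Theta$. Below, $\partial_x$ and $\partial_\theta$ denote Jacobians and $|\cdot|$ is the Frobenius norm. Let $D_t$ be the Jacobian of $\theta_t$ with respect to $(x_1,\dots,x_{t-1})$, and put $M_t=D_tD_t^{\ts}$. The Wasserstein covariance of $\theta_t$ is $V_t=\EE M_t$. We assume that $V_t$ and
\[
a(\theta)=\EE\,\partial_\theta h(x,\theta),\qquad
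b(\theta)=\EE\big[\partial_xh(x,\theta)\,\partial_xh(x,\theta)^{\ts}\big],\qquad
q(\theta)=\EE|\partial_\theta h(x,\theta)|^2
\]
are finite, and that $a,b$ are continuous at $\theta_*$. Since $\EE\,l(x,\theta_*)=0$, we have
\[
A:=a(\theta_*)=G_W^{-1}\,\EE[\partial_\theta l],\qquad
B:=b(\theta_*)=G_W^{-1}\,\EE\big[\partial_xl\,\partial_xl^{\ts}\big]\,G_W^{-1},
\]
with all terms evaluated at $\theta_*$.

\begin{theorem}[Variance updating equation]\label{update}
Put $w_t=|V_t|+1/t$. Suppose that $\theta_t\to\theta_*$ in probability, and that
\begin{equation}\label{UI}
\text{the variables }\ |b(\theta_t)|+\big(1+q(\theta_t)\big)|M_t|/w_t\ \text{ are uniformly integrable.}
\end{equation}
Then
\begin{equation}\label{recursion}
V_{t+1}=V_t-\frac1t\big(AV_t+V_tA^{\ts}\big)+\frac{B}{t^2}+o\Big(\frac{|V_t|}{t}\Big)+o\Big(\frac1{t^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $P_t=\partial_\theta h(x_t,\theta_t)$ and $Q_t=\partial_xh(x_t,\theta_t)$. Since $\theta_t$ does not depend on $x_t$, the chain rule gives the block matrix $D_{t+1}=\big[(I-P_t/t)D_t,\ -Q_t/t\big]$. Hence
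\begin{equation}\label{exact}
M_{t+1}=\Big(I-\frac{P_t}{t}\Big)M_t\Big(I-\frac{P_t}{t}\Big)^{\ts}+\frac{Q_tQ_t^{\ts}}{t^2}.
\end{equation}
Taking expectations, first over $x_t$, we find
\[
V_{t+1}=V_t-\frac1t\EE\big[a(\theta_t)M_t+M_ta(\theta_t)^{\ts}\big]+\frac1{t^2}\EE\,b(\theta_t)+\frac1{t^2}\EE\big[P_tM_tP_t^{\ts}\big].
\]
The last expectation is $O(w_t)$ by \eqref{UI}. The matrices $b(\theta_t)-B$ and $(a(\theta_t)-A)M_t/w_t$ tend to $0$ in probability. They are uniformly integrable by \eqref{UI} and $|a|\le1+q$, so their expectations tend to $0$. This proves \eqref{recursion}.
\end{proof}

\begin{remark}\label{sufficient}
In \cite{LZ} the drift is written as $2V_tA^{\ts}$, which defines the same quadratic form as $AV_t+V_tA^{\ts}$. Condition \eqref{UI} holds, for instance, if $\partial_xh$ and $\partial_\theta h$ are bounded and $a+a^{\ts}\succeq2cI$ on $\Theta$ for some $c>\frac12$.
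\end{remark}

The arXiv version of \cite{LZ} assumes $\EE|\theta_t-\theta_*|^2\to0$ and $V_t\to0$, but has no counterpart of \eqref{UI}. The next example shows that this is not enough. It is verified in appendix~\ref{app}, together with Remark~\ref{sufficient}.

\begin{example}[Heavy tails]\label{heavy}
Consider the location family $p(x;\theta)=\frac2\pi\big(1+(x-\theta)^2\big)^{-2}$, which has variance $1$ and $G_W=1$. Let $\theta_1=\theta_*=0$ and
\[
l(x,\theta)=\psi(\theta-x),\qquad\psi(y)=\frac{y}{10}+K\tanh y,
\]
where $K>0$ is chosen so that $A=\EE\,\psi'(x)=1$. Then $\EE_\theta\,l(x,\theta)=0$ for all $\theta$, all derivatives of $l$ are bounded, $\EE\theta_t^2\to0$ and $V_t\to0$. Nevertheless, \eqref{recursion} fails.
\end{example}

\section{Discussions}
The Wasserstein-Cramer-Rao bound needs only an upper estimate on the slope of the mean. Such an estimate, once integrated, passes from test functions to statistics directly. The proof does not use that the fields $\nabla\Phi_i^W$ are gradients. It therefore applies to any square integrable velocity fields satisfying \eqref{weak}, with their Gram matrix in place of $G_W$. This may help in generative models, where a velocity field is often easier to find than a score function. For the natural gradient, it remains to find weaker explicit conditions for \eqref{UI}, in particular in the slowly converging regime of the Poincar\'e efficiency of \cite{LZ}.

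\appendix
\section{Proofs in section \ref{sec-NG}}\label{app}
Neither theorem depends on this appendix. We use the following standard fact. If $\beta>k>0$ and a nonnegative sequence satisfies
\begin{equation}\label{scalar}
y_{t+1}\le\Big(1-\frac\beta t\Big)y_t+\frac{C}{t^{k+1}}\quad\text{for large }t,
\qquad\text{then}\qquad y_t=O(t^{-k}).
\end{equation}
Indeed, for $\Lambda\ge C/(\beta-k)$ and large $t$, the bound $y_t\le\Lambda t^{-k}$ propagates by induction, because $t^{-k}-kt^{-k-1}\le(t+1)^{-k}$.

\begin{proof}[Proof of Remark \ref{sufficient}]
Let $N_t=\tr M_t$ and $y_t=\EE N_t^2$. By \eqref{exact},
\[
N_{t+1}=N_t-\frac2t\tr(P_tM_t)+O\Big(\frac{N_t+1}{t^2}\Big).
\]
Square this and take expectations, using $\tr(a(\theta_t)M_t)\ge cN_t$. We get
\[
y_{t+1}\le\Big(1-\frac{4c}{t}\Big)y_t+O\Big(\frac{y_t+\sqrt{y_t}}{t^2}+\frac1{t^4}\Big).
\]
For each $\eta>0$ we have $\sqrt{y_t}/t^2\le\eta y_t/t+1/(\eta t^3)$. So \eqref{scalar} applies with $k=2<\beta<4c$, and $tM_t$ is bounded in $L^2$. Since $b,q$ are bounded and $1/w_t\le t$, condition \eqref{UI} follows.
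\end{proof}

\begin{proof}[Proof of Example \ref{heavy}]
Put $c=\frac1{10}$ and $L=c+K$, so that $c\le\psi'\le L$. As $\psi$ is odd, we have $\EE_\theta\,l(x,\theta)=0$ and $\theta\,\EE\,\psi(\theta-x)\ge c\theta^2$. Together with \eqref{exact}, this gives for $t\ge L$
\[
\EE\theta_{t+1}^2\le\Big(1-\frac{2c}t\Big)\EE\theta_t^2+\frac{L^2(\EE\theta_t^2+1)}{t^2},
\qquad
V_{t+1}\le\Big(1-\frac ct\Big)^2V_t+\frac{L^2}{t^2}.
\]
Both sequences tend to $0$, by \eqref{scalar} with $\beta=c$ and $k=c/2$.

If \eqref{recursion} held, then $A=1$ and \eqref{scalar} with $\beta=\frac32$, $k=1$ would give $V_t=O(1/t)$. We show that $V_t$ is larger. Fix $x_2,\dots,x_{t-1}$ and $r>0$. Let $\delta_s$ be the value of $\theta_s$ for $x_1=r$ minus its value for $x_1=0$. Then $\delta_2=\psi(r)\ge cr$. Since $|\tanh|\le1$,
\[
\delta_{s+1}+\frac{2K}{c}\ge\Big(1-\frac cs\Big)\Big(\delta_s+\frac{2K}c\Big),\qquad s\ge2.
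\]
The product $\prod_{s=2}^{t-1}(1-c/s)$ is at least a positive constant times $t^{-c}$. Hence $\delta_t\ge1$ for $r=Ct^c$, with $C$ independent of $t$ and of the samples. By the Cauchy-Schwarz inequality,
\[
1\le\Big(\int_0^r\partial_{x_1}\theta_t\,dx_1\Big)^2\le\int_{\RR}(\partial_{x_1}\theta_t)^2\,p(x_1;0)\,dx_1\int_0^r\frac{dx_1}{p(x_1;0)}.
\]
The last integral is $O(r^5)=O(t^{1/2})$. Averaging over $x_2,\dots,x_{t-1}$ shows that $V_t$ is at least a positive constant times $t^{-1/2}$. Thus \eqref{recursion} fails.
\end{proof}

\end{document}
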